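# DENSITY DECONVOLUTION UNDER HERMITE SPARSITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let
$$Z=X+\varepsilon,$$
where the noise $\varepsilon$ has a known law and is independent of $X$. Hermite estimators of the density $f$ of $X$ have been studied under weighted $\ell^2$ conditions on the coefficients of $f$. We study weighted $\ell^p$ conditions, with $1\le p<2$, a weight of order $s\ge0$, and $s+2/p>3/2$. We show that nonnegativity turns this sparsity into regularity: the squared error of the projection on $m$ Hermite functions is $O(m^{-\bar s})$, for an explicit and sharp $\bar s>s$. For summable coefficients, $\bar s=1/3$. We deduce the minimax $\mathbb L^2$ rate for super smooth noise having a moment of positive order. For ordinary smooth noise, under conditions on the derivatives of its characteristic function, we find the minimax exponent, which has three regimes. An adaptive windowed Hermite estimator attains the minimax rate inside two of them, and up to a logarithmic factor in the remaining cases. The projection estimator loses a power of $n$ in all three.

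**Keywords:** Deconvolution, Hermite basis, minimax rate, positivity, sparsity, thresholding.

**Mathematics Subject Classification:** 62G07, 62C20, 42C10.

## 1 INTRODUCTION

We observe
$$Z_k=X_k+\varepsilon_k,\qquad k=1,\dots,n,\tag{1}$$
under the following assumptions.

- $(H_1)$ The $X_k$ are i.i.d., with unknown density $f\in\mathbb L^2(\mathbb R)$.
- $(H_2)$ The $\varepsilon_k$ are i.i.d., with known characteristic function $f_\varepsilon^*$.
- $(H_3)$ The two sequences are independent.

Rates for estimating $f$ on Hölder and Sobolev classes go back to Fan (1991) and Pensky and Vidakovic (1999). Following Comte and Genon-Catalot (2018) and Belomestny *et al.* (2019), Sacko (2020) estimates the first $m$ Hermite coefficients $a_j(f)$ without bias. He recovers the classical rates on the Sobolev-Hermite balls $\sum_j j^sa_j(f)^2\le D$.

For wavelets, the step after $\ell^2$ balls was to treat sparse coefficients, that is, $\ell^p$ balls with $p<2$. See Donoho and Johnstone (1994), Donoho *et al.* (1996) and, for deconvolution, Fan and Koo (2002). We ask the same question for the Hermite basis: *how well can a density with sparse Hermite coefficients be deconvolved?*

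To our knowledge this has not been studied, even without noise. Solodky and Volynets (2026) consider the same weighted $\ell^p$ balls, but for signed functions, deterministic errors on the coefficients and uniform loss. The Hermite-Besov spaces of Petrushev and Xu (2008) are different classes, defined by $\mathbb L^p$ norms of blocks of the expansion.

The answer depends on the constraint $f\ge0$. A bound on $\sum_j|a_j(f)|$ alone gives no uniform control of the tail of the expansion. In the trigonometric basis positivity does not help, as the densities $1+\cos(2\pi jx)$ on $[0,1]$ show. In the Hermite basis, we prove that
$$f\ge0\quad\Longrightarrow\quad\sum_{j\ge m}a_j(f)^2\le C\,m^{-1/3}\Big(\sum_{j\ge0}|a_j(f)|\Big)^2,\tag{2}$$
and that $1/3$ cannot be improved. We obtain the sharp form of (2) for $1\le p<2$ and weights of order $s\ge 0$ with $s+2/p>3/2$. We then determine the minimax exponents in model (1), under the noise conditions of Section 2.1.3.

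For example, consider the densities with $\sum_j|a_j(f)|\le D$, where $D\ge1$. With Gaussian noise, the minimax integrated squared risk has order $(\log n)^{-1/3}$. With Laplace noise it has order $(\log n/n)^{4/25}$, while the best projection estimator has worst-case risk of order $n^{-2/17}$.

Several ingredients come from earlier work.

- Thresholds based on estimated variances were used on the real line by Juditsky and Lambert-Lacroix (2004) and Reynaud-Bouret *et al.* (2011).
- Lower bounds built on a low, wide density occur in the tail zones of Goldenshluger and Lepski (2014). See Lepski and Willer (2019) for such zones in deconvolution.
- Using a sign condition to turn an $\mathbb L^1$ norm into a linear functional is the first step of sign uncertainty principles (Bourgain *et al.* (2010)).
- For Gaussian functions, the scale $m^{1/3}$ is known in quantum optics. It is the smallest spread of the photon number of a squeezed state of mean number $m$; see Kitagawa and Yamamoto (1986).

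Section 2 defines the classes and the estimators. Section 3 contains the general form of (2) and its consequences for projection estimators. Section 4 gives the adaptive and minimax results for ordinary smooth noise, and Section 5 lists what remains open. The proofs are in Sections 6 and 7.

## 2 HERMITE BASIS AND ESTIMATORS

### 2.1 Preliminaries

**2.1.1 Notation.** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $\mathbb L^2(\mathbb R)$. We set $g^*(u)=\int e^{iux}g(x)dx$ and $g*f_\varepsilon(z)=\mathbb E\,g(z-\varepsilon_1)$. The letters $R,U,V$ always range over $\{1,2,4,\dots\}$, and $p'$ is the conjugate exponent of $p$.

Constants, including those implied by $\lesssim$ and $\asymp$, may depend on the parameters of the class, on the noise law and on fixed auxiliary functions. They never depend on $n,m,f,R,U,V$ or on Hermite indices.

**2.1.2 Hermite basis.** Let $\varphi_j=(2^jj!\sqrt\pi)^{-1/2}H_j(x)e^{-x^2/2}$ be the orthonormal Hermite functions. Set $a_j(g)=\langle g,\varphi_j\rangle$ and $g_m=\sum_{j<m}a_j(g)\varphi_j$. With $\mathcal H=-\partial^2+x^2$ and $\lambda_j=2j+1$,
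$$\mathcal H\varphi_j=\lambda_j\varphi_j,\qquad\varphi_j^*=\sqrt{2\pi}\,i^j\varphi_j.\tag{3}$$
Put $q_j(x)=\lambda_j\wedge(\lambda_j^{1/3}+|x^2-\lambda_j|)\ge1$. For every $k\ge0$,
$$|\varphi_j^{(k)}(x)|\le C_k\,q_j(x)^{k/2-1/4}\ \text{ on }\mathbb R,\qquad|\varphi_j^{(k)}(x)|\le C_ke^{-cx^2}\ \text{ if }x^2>2\lambda_j.\tag{4}$$
For $k=0$ this is the bound of Askey and Wainger (1965). The other cases are derived in Section 7.1. We group the indices in blocks $J_U=\{j:U^2\le\lambda_j<4U^2\}$.

**2.1.3 Conditions on the noise.** We use one of two conditions.

**(OS)** The function $f_\varepsilon^*$ is $C^\infty$ and, for some $\gamma>0$ and all $k\ge0$,
$$|f_\varepsilon^*(u)|\ge c(1+|u|)^{-\gamma},\qquad|(f_\varepsilon^*)^{(k)}(u)|\le C_k(1+|u|)^{-\gamma-k}.$$
We also include direct observations, $\varepsilon=0$, with $\gamma=0$.

**(SS)** For some $\delta,\mu_1,\mu_2,\alpha>0$,
$$ce^{-\mu_1|u|^\delta}\le|f_\varepsilon^*(u)|\le Ce^{-\mu_2|u|^\delta},\qquad\mathbb E|\varepsilon_1|^\alpha<\infty.$$

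Laplace and Gamma laws satisfy (OS), which implies that all moments are finite. Gaussian and Cauchy laws satisfy (SS).

**2.1.4 Sparse Hermite balls.** Define
$$\|g\|_{s,p}=\Big(\sum_{j\ge0}\big(\lambda_j^{s/2}|a_j(g)|\big)^p\Big)^{1/p},\qquad\mathcal B=\mathcal B^s_p(D)=\{f\in\mathbb L^2(\mathbb R)\text{ density}:\|f\|_{s,p}\le D\}.$$
The value $p=2$ would give the Sobolev-Hermite balls. Throughout the paper we assume

$(H_4)$ $\quad1\le p<2$, $\ s\ge0$, $\ s+2/p>3/2$ and $D\ge1$.

Thus $s=0$ is allowed when $p<4/3$. We set
$$r=\frac2p-1,\qquad t=s+r,\qquad\rho=\frac{2s+r}{2s+3r},\qquad\bar s=\rho t=s+\frac{r^2}{2s+3r}.\tag{5}$$
Then $0<r\le1$, $t>1/2$ and $1/3\le\rho<1$. The minimax risk is
$$\mathcal R_n=\inf_{\hat f}\sup_{f\in\mathcal B}\mathbb E\|\hat f-f\|^2,$$
where the infimum is over all estimators based on $Z_1,\dots,Z_n$.

### 2.2 Estimation procedures

When the integral converges absolutely, let
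$$Tg(z)=\frac1{2\pi}\int e^{-iuz}\frac{g^*(u)}{f_\varepsilon^*(-u)}du,\qquad\text{so that}\quad\mathbb E\,Tg(x+\varepsilon_1)=g(x).$$
The projection estimator of Sacko (2020) is
$$\hat f_m=\sum_{j<m}\hat a_j\varphi_j,\qquad\hat a_j=\frac1n\sum_{k=1}^nT\varphi_j(Z_k).$$
We also use the classical cut-off estimator $\check f_m$, whose Fourier transform is $\mathbf 1_{|u|\le2\sqrt m}\,n^{-1}\sum_ke^{iuZ_k}/f_\varepsilon^*(u)$.

Our estimator, defined under (OS), splits the line into dyadic zones before expanding. Fix smooth even functions $\chi_R\ge0$ with $\sum_R\chi_R^2=1$. We require that $\chi_1$ be supported in $A_1=[-2,2]$, and that for $R\ge2$, $\chi_R=\chi(\cdot/R)$ be supported in $A_R=\{R/2\le|x|\le2R\}$. Then
$$f=\sum_{R,j}\theta_{R,j}\,\chi_R\varphi_j,\qquad\theta_{R,j}=a_j(\chi_Rf).$$
With $K_{R,j}=T(\chi_R\varphi_j)$ and $x_n=(3\gamma+5)\log n$, put
$$\hat\theta_{R,j}=\frac1n\sum_{k=1}^nK_{R,j}(Z_k),\qquad\hat\tau_{R,j}=\Big(\frac{2x_n}{n^2}\sum_{k=1}^nK_{R,j}(Z_k)^2\Big)^{1/2}+\frac{6x_n}n\|K_{R,j}\|_\infty.$$
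The *windowed Hermite estimator* is
$$\tilde f=\sum_{R\le n^2}\sum_{j\le n^3}\tilde\theta_{R,j}\,\chi_R\varphi_j,\qquad\tilde\theta_{R,j}=\operatorname{sign}(\hat\theta_{R,j})\big(|\hat\theta_{R,j}|-\hat\tau_{R,j}\big)_+.\tag{6}$$
It does not depend on $s$, $p$ or $D$.

## 3 RISK OF PROJECTION ESTIMATORS

### 3.1 Order of the bias

For signed functions, the bound $\|g-g_m\|^2\lesssim m^{-s}\|g\|_{s,p}^2$ is the best possible, as $g=\varphi_m$ shows. Nonnegative functions satisfy a stronger bound.

**Theorem 3.1.** *Assume $(H_4)$.*

*(i) Every nonnegative $f\in\mathbb L^2(\mathbb R)$ satisfies $\|f-f_m\|^2\le C(s,p)\,m^{-\bar s}\|f\|_{s,p}^2$ for all $m\ge1$.*

*(ii) Conversely, $\sup_{f\in\mathcal B}\|f-f_m\|^2\gtrsim m^{-\bar s}$.*

Inequality (2) is the case $s=0$, $p=1$. Informally, an oscillation of frequency $U$ confined to $[-R,R]$ uses about $U/R$ Hermite coefficients. To keep the function nonnegative, one must add a positive bump of width $R$, which uses about $R^2$ coefficients. The total is smallest for $R=U^{1/3}$, where it is of order $U^{2/3}\asymp m^{1/3}$.

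### 3.2 Rates of convergence

For super smooth noise, the exponent $\bar s$ determines the minimax rate.

**Theorem 3.2.** *Under $(H_1)$–$(H_4)$ and (SS),*
$$\mathcal R_n\asymp(\log n)^{-2\bar s/\delta}.$$
*Let $m=\lceil(c\log n)^{2/\delta}\rceil$, with $c>0$ small enough in terms of the noise only. Then $\check f_m$ attains this rate, and so does $\hat f_m$ if $\delta<2$.*

For ordinary smooth noise, the next result gives the limits of projection. It applies even when the model is chosen with knowledge of $f$.

**Proposition 3.3.** *Assume $(H_1)$–$(H_4)$ and (OS), and set*
$$\kappa_{\rm proj}=1+\frac{2\gamma+1}{2\bar s},\qquad\kappa_{\rm sub}=1-\frac1{2t}+\frac\gamma{\bar s}.$$

*(i) Both $\inf_m\sup_{f\in\mathcal B}\mathbb E\|\hat f_m-f\|^2$ and $\sup_{f\in\mathcal B}\inf_m\mathbb E\|\hat f_m-f\|^2$ have order $n^{-1/\kappa_{\rm proj}}$.*

*(ii) With $S$ ranging over finite nonrandom subsets of $\mathbb N$,*
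$$\sup_{f\in\mathcal B}\inf_S\mathbb E\Big\|\sum_{j\in S}\hat a_j\varphi_j-f\Big\|^2\gtrsim n^{-1/\kappa_{\rm sub}}.$$

## 4 ADAPTIVE ESTIMATION AND MINIMAX RATES

Let $\nu=n/\log n$ and $\kappa=\max(\kappa_1,\kappa_2,\kappa_3)$, where
$$\kappa_1=1+\frac{2\gamma+1}{2t},\qquad\kappa_2=1+\frac{2\gamma}{2s+r},\qquad\kappa_3=\frac12-\frac1{4t}+\frac\gamma{\bar s}.$$
Set $\gamma_1=\frac12+\frac sr$ and $\gamma_2=(t+\frac12)\gamma_1>\gamma_1$. Direct computation gives
$$\kappa_2-\kappa_1=\frac{\gamma-\gamma_1}{2t\gamma_1},\qquad\kappa_3-\kappa_2=\frac{\gamma-\gamma_2}{2t\gamma_1}.$$
The regime therefore changes at $\gamma_1$ and at $\gamma_2$.

**Theorem 4.1.** *Assume $(H_1)$–$(H_4)$ and (OS). If $\gamma\notin\{\gamma_1,\gamma_2\}$, the estimator (6) satisfies, for $n$ large enough,*
$$\sup_{f\in\mathcal B}\mathbb E\|\tilde f-f\|^2\lesssim\nu^{-1/\kappa}.$$
*If $\gamma\in\{\gamma_1,\gamma_2\}$, the bound holds with an additional factor $\log n$.*

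**Theorem 4.2.** *Assume $(H_1)$–$(H_4)$ and (OS). For $n$ large enough,*
$$\mathcal R_n\gtrsim\max\big(n^{-1/\kappa_1},\ \nu^{-1/\kappa_2},\ \nu^{-1/\kappa_3}\big).$$

| | $0\le\gamma<\gamma_1$ | $\gamma_1<\gamma<\gamma_2$ | $\gamma>\gamma_2$ |
|---|---|---|---|
| Lower bound | $n^{-1/\kappa_1}$ | $(\log n/n)^{1/\kappa_2}$ | $(\log n/n)^{1/\kappa_3}$ |
| Upper bound for $\tilde f$ | $(\log n/n)^{1/\kappa_1}$ | $(\log n/n)^{1/\kappa_2}$ | $(\log n/n)^{1/\kappa_3}$ |
| $\kappa$ when $s=0$, $p=1$ | $\gamma+3/2$ | $2\gamma+1$ | $3\gamma+1/4$ |

TABLE 1. Rates on $\mathcal B^s_p(D)$ under (OS). When $s=0$ and $p=1$, $\gamma_1=1/2$ and $\gamma_2=3/4$.

**Remark 4.3.** The least favourable perturbations differ between the regimes. In the first, they are sums of many oscillations on a fixed interval. In the second, they consist of one oscillation on a fixed interval. In the third, this oscillation is spread over the widest interval that positivity permits.

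**Remark 4.4.** Since $2\bar s<2s+r<2t$, we always have $\kappa_{\rm proj}>\kappa$. Hence projection loses a power of $n$. Moreover $\kappa_{\rm sub}>\kappa_3$ and $\kappa_{\rm sub}-\kappa_2=\kappa_2-\kappa_1$. So for $\gamma>\gamma_1$, even the best subset of the $\hat a_j$ loses a power of $n$. This is the reason for the windows: $\hat\theta_{R,j}$ is hardly affected by observations near the origin when $R$ is large, whereas $\hat a_j$ is affected by all of them.

## 5 CONCLUDING REMARKS

Under $(H_4)$, a density with sparse Hermite coefficients has more regularity than its weight indicates. The gain $\bar s-s$ enters the minimax rate under (SS), and under (OS) when $\gamma>\gamma_2$.

Two points are left open. First, our bounds differ by a logarithmic factor when $\gamma\le\gamma_1$ or $\gamma=\gamma_2$. Second, we do not treat $p<1$ or $s+2/p\le3/2$. The proof uses duality, which requires $p\ge1$, and it sums the tail masses of $f$ over dyadic zones, which requires $t>1/2$.

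## 6 PROOFS

We repeatedly use $1/p=(1+r)/2$, $1/p'=(1-r)/2$ and $2-p=pr$. We write $\pi_R=R^{1/2-t}$. A *window of size $R$* is a smooth function $\omega$ supported in $A_R$ with $|\omega^{(k)}|\le C_kR^{-k}$ for all $k\ge0$. Both $\chi_R$ and $\chi_R^2$ are windows.

### 6.1 Proof of Theorem 3.1 (i)

We need three lemmas. The first does not involve positivity.

**Lemma 6.1.** *Let $\omega$ be a window of size $R$, and let $\eta_j=1\wedge(R/\sqrt{\lambda_j})$. For every fixed $s\ge0$,*
$$M_{ij}:=(\lambda_j/\lambda_i)^{s/2}|\langle\omega\varphi_i,\varphi_j\rangle|\lesssim(\eta_i\wedge\eta_j)\big(1+(\eta_i\vee\eta_j)|i-j|\big)^{-2}.\tag{7}$$
*Consequently,*
$$\|\omega g\|_{s,p}\lesssim\|g\|_{s,p},\qquad|a_j(\omega g)|\lesssim\lambda_j^{-s/2}\eta_j^{1/p}\|g\|_{s,p},\qquad\|\omega\varphi_j\|_{s,p}\lesssim\lambda_j^{s/2}\eta_j^{1/p'}.\tag{8}$$

*Proof.* Let $P_0$ be multiplication by $\omega$, and let $P_{k+1}=[\mathcal H,P_k]$. By (3),
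$$\langle P_k\varphi_j,\varphi_i\rangle=(\lambda_i-\lambda_j)^k\langle\omega\varphi_j,\varphi_i\rangle.$$
For a smooth function $v$,
$$[\mathcal H,v\partial^b]=-v''\partial^b-2v'\partial^{b+1}-2bxv\,\partial^{b-1}-b(b-1)v\,\partial^{b-2}.$$
By induction, $P_k$ is a fixed linear combination of operators $\omega^{(l)}x^a\partial^b$ with $a+b\le l$ and $b\le k$. The coefficient $\omega^{(l)}x^a$ is $O(R^{-b})$ and is supported in $[-2R,2R]$. Next,
$$\|\varphi_j^{(b)}\mathbf 1_{[-2R,2R]}\|\lesssim\lambda_j^{b/2}\eta_j^{1/2}.\tag{9}$$
If $4R\le\sqrt{\lambda_j}$, this follows from (4). Otherwise $\eta_j\ge1/4$, and it follows from $\|\varphi_j^{(b)}\|\lesssim\lambda_j^{b/2}$.

The Cauchy-Schwarz inequality now gives $|i-j|^k|\langle\omega\varphi_i,\varphi_j\rangle|\lesssim\eta_j^{-k}\sqrt{\eta_i\eta_j}$ for every $k\ge0$. By symmetry,
$$|\langle\omega\varphi_i,\varphi_j\rangle|\le C_k\sqrt{\eta_i\eta_j}\,\Delta^{-k},\qquad\Delta=1+2(\eta_i\vee\eta_j)|i-j|.$$
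Since $\eta_j\ge1/\lambda_j$, the ratios $\lambda_i/\lambda_j$, $\eta_i/\eta_j$ and their inverses are at most $\Delta$. Taking $k$ large proves (7).

By (7), for $1\le q\le\infty$, the row and the column of $M$ with index $j$ have $\ell^q$ norm $\lesssim\eta_j^{1-1/q}$. The first bound in (8) follows from Schur's test ($q=1$). The second follows from Hölder's inequality ($q=p'$), and the third is the case $q=p$. □

**Lemma 6.2.** *Let $f\ge0$ with $\|f\|_{s,p}\le1$. Let $Y\ge1$, and let $I\subset\{|x|\ge Y\}$ be an interval of length $\ell\in[1/Y,Y]$. Then*
$$\int_If\lesssim Y^{-s-1/2}(Y\ell)^{1/p'}.\tag{10}$$
*Moreover, for all $y\ge0$,*
$$\int_{|x|\ge y}f\lesssim(1+y)^{1/2-t}.\tag{11}$$

*Proof.* By translating and dilating a fixed smooth bump, choose $\psi\ge\mathbf 1_I$ supported within distance $\ell/2$ of $I$. Then $\|\psi\|^2\lesssim\ell$ and $|\psi^*(u)|\lesssim\ell(1+\ell|u|)^{-2}$. As $f\ge0$,
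$$\int_If\le\sum_ia_i(f)a_i(\psi).$$
The support of $\psi$ lies in $\{|x|\ge Y/2\}$. By (4), the indices with $\lambda_i<Y^2/8$ contribute $O(Y^2e^{-cY^2})$.

For the other indices, (3) gives $|a_i(\psi)|\le\int|\varphi_i||\psi^*|$. On $\{u^2\le\lambda_i/2\}$, we use $|\varphi_i|\lesssim\lambda_i^{-1/4}$ and $\int|\psi^*|\lesssim1$. On the complement, we use $|\psi^*(u)|\lesssim1/|u|\lesssim\lambda_i^{-1/2}$ and $\int|\varphi_i|\lesssim\lambda_i^{1/4}$. Hence $|a_i(\psi)|\lesssim\lambda_i^{-1/4}\lesssim Y^{-1/2}$.

Since also $\sum_ia_i(\psi)^2\lesssim\ell$, these coefficients have $\ell^{p'}$ norm at most
$$C(Y^{-1/2})^{1-2/p'}\ell^{1/p'}=CY^{-1/2}(Y\ell)^{1/p'}.$$
The corresponding $a_i(f)$ have $\ell^p$ norm $\lesssim Y^{-s}$, so Hölder's inequality gives (10).

For $\ell=Y$, the right side of (10) is $Y^{1/2-t}$. Summing over dyadic zones, and using $\int_{-1}^1f\le\sqrt2\|f\|\le\sqrt2$, gives (11). □

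**Lemma 6.3.** *Let $f$ be as in Lemma 6.2. Let $\omega_R=\chi_R$ for all $R$, or $\omega_R=\chi_R^2$ for all $R$, and set $e(R,U)=\sum_{j\in J_U}a_j(\omega_Rf)^2$. Then*
$$e(R,U)\lesssim U^{-2s}(R/U)^r,\qquad\sum_Re(R,U)^{1/2}\lesssim U^{-\bar s},\tag{12}$$
*and $e(R,U)\lesssim e^{-cR^2}$ for $R\ge8U$.*

*Proof.* The last claim follows from (4). Let $\Theta=U^s\max_{j\in J_U}|a_j(\omega_Rf)|$. By (8),
$$e(R,U)\lesssim U^{-2s}\Theta^{pr},\qquad\Theta\lesssim(R/U)^{1/p}.\tag{13}$$
This proves the first bound in (12), and also the second when $U<8$.

Let $U\ge8$ and put
$$\Theta_*=U^{-(1-\rho)/p}=U^{-r(1+r)/(2s+3r)},\qquad\text{so that}\quad U^{-2s}\Theta_*^{pr}=U^{-2\bar s}.$$

*Case $R\le U/4$.* On $A_R$ we have $|\varphi_j|\lesssim U^{-1/2}$. Positivity and (11) give $\Theta\lesssim U^{s-1/2}R^{1/2-t}$. This bound and the one in (13) both equal $\Theta_*$ at $R=U^\rho$. Hence
$$\Theta\lesssim\Theta_*\min\big\{(R/U^\rho)^{1/p},\ (R/U^\rho)^{1/2-t}\big\}.$$
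These values of $R$ therefore contribute $O(U^{-\bar s})$ to the sum in (12).

*Case $U/4<R<8U$.* There are four such $R$, and $A_R\subset\{|x|\ge U/4\}$. It suffices to show that $\Theta\lesssim\Theta_*$. We bound $\int_{|x|\ge U/4}f|\varphi_j|$. The region $|x|>4U$ contributes $O(e^{-cU^2})$.

Split the remaining region according to $d=\big||x|-\sqrt{\lambda_j}\big|$. The first piece is $d\le\ell$ with $\ell=U^{-1/3}$. The others are $\ell/2<d\le\ell$, with $\ell=2^kU^{-1/3}\le6U$ and $k\ge1$. On each piece $q_j\gtrsim U\ell$. Each piece is covered by a bounded number of intervals of length $\ell\wedge(U/4)$ contained in $\{|x|\ge U/4\}$. By (4) and (10),
$$\Theta\lesssim U^{-1/2}\sum_\ell(U\ell)^{1/4-r/2}\lesssim\begin{cases}U^{-(1+r)/3},&r>1/2,\\U^{-r}\log U,&r\le1/2.\end{cases}$$
The first bound is at most $\Theta_*$ because $s\ge0$. The second is $O(\Theta_*)$ because $t>1/2$ means $1+r<2s+3r$. □

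To conclude, normalize $\|f\|_{s,p}=1$ and write $f=\sum_R\chi_R^2f$. Minkowski's inequality and (12) give $\sum_{j\in J_U}a_j(f)^2\lesssim U^{-2\bar s}$. Summing over the blocks that meet $\{j\ge m\}$ proves (i). □

### 6.2 Test densities and proof of Theorem 3.1 (ii)

Fix an integer $B>t+1$, and let $w$ be the density proportional to $(1+x^2)^{-B}$. With $k=B-1$, Hölder's inequality on each block gives, for every $Y\ge1$,
$$\|g\|_{s,p}\lesssim\sum_UU^t\min\big(\|g\|,U^{-2k}\|\mathcal H^kg\|\big)\lesssim Y^t\big(\|g\|+Y^{-2k}\|\mathcal H^kg\|\big).\tag{14}$$
Taking $Y=R$ shows that $\|w(\cdot/R)\|_{s,p}\lesssim R^{t+1/2}$.

The standard Gaussian density is $\phi=(4\pi)^{-1/4}\varphi_0$, so $\|\phi\|_{s,p}<0.54$. For a small fixed $c_0>0$, the densities
$$b_R=(1-c_0\pi_R)\phi+c_0R^{-t-1/2}w(\cdot/R)$$
therefore satisfy $\|b_R\|_{s,p}\le3/4$ for all $R$.

**Lemma 6.4.** *Let $\Gamma\ge R^{t+1/2}$, and let $g$ be a real Schwartz function such that*
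$$g^*=0\text{ on }[-U/4,U/4],\qquad|g|\lesssim w(\cdot/R),\qquad\|g\|_{s,p}\lesssim\Gamma.\tag{15}$$
*If $h=c_1/\Gamma$ with $c_1>0$ small enough, then $b_R\pm hg\in\mathcal B$. Under (OS),*
$$\int\frac{(g*f_\varepsilon)^2}{b_R*f_\varepsilon}\lesssim R^{t+3/2}U^{-2\gamma}.\tag{16}$$

*Proof.* We have $\int g=0$. For small $c_1$, we also have $h|g|\le b_R$ and $h\|g\|_{s,p}\le1/4$. This proves the first claim.

Restricting $\varepsilon_1$ to a bounded set of positive probability gives $b_R*f_\varepsilon\gtrsim R^{-t-1/2}w(\cdot/R)$. On the support of $g^*$, the function $f_\varepsilon^*$ and its first $B$ derivatives are $O(U^{-\gamma})$. By the formulas of Plancherel and Leibniz,
$$\int\frac{(g*f_\varepsilon)^2}{w(\cdot/R)}\lesssim\sum_{l\le B}R^{-2l}\|(g^*f_\varepsilon^*)^{(l)}\|^2\lesssim U^{-2\gamma}\sum_{l\le B}R^{-2l}\|x^lg\|^2\lesssim RU^{-2\gamma}.\qquad\square$$

**Lemma 6.5.** *There is a constant $L$ with the following property. For $U$ large, $R\le U^\rho$ and $j\in J_U$, there are real Schwartz functions $g_{R,j}$ satisfying (15) with*
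$$\Gamma=U^{s+r/2}R^{(1-r)/2}\ge R^{t+1/2},$$
*and such that, with $I_j=\{i:|i-j|\le LU/R\}$:*

*(a) $a_j(g_{R,j})\gtrsim RU^{-1/2}$ and $\sup_i|a_i(g_{R,j})|\lesssim RU^{-1/2}$;*

*(b) $\sum_{i\in I_j}a_i(g_{R,j})^2\gtrsim R$;*

*(c) $\|g_{R,i}-g_{R,j}\|^2\gtrsim R$ for $i\in J_U\setminus I_j$.*

*Proof.* Since $\rho<1$, we have $2R\le U/2$ for large $U$. We first study $G_j=U^{1/2}\chi_R\varphi_j$. By (4) and (8), it satisfies the last two conditions in (15).

*Step 1: size of $G_j$.* On $\{x^2<\lambda_j\}$, let $F=\varphi_j^2+\varphi_j'^2/(\lambda_j-x^2)$ be Sonin's function. By (3), $F'=2x\varphi_j'^2/(\lambda_j-x^2)^2$, so $F\ge F(0)$. The values
$$\varphi_{2k}(0)^2=\pi^{-1/2}4^{-k}\binom{2k}k,\qquad\varphi_{2k+1}'(0)^2=(4k+2)\varphi_{2k}(0)^2$$
show that $F(0)\gtrsim1/U$. With $v=\chi_R^2/(\lambda_j-x^2)$, integration by parts gives
$$\int\chi_R^2F=2\int\chi_R^2\varphi_j^2+\frac12\int v''\varphi_j^2.$$
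The last term is $O(R^{-1}U^{-3})$. Hence
$$\int\chi_R\varphi_j^2\ge\int\chi_R^2\varphi_j^2\gtrsim R/U.$$
Together with (7) for $s=0$, this gives (a) for $G_j$, as well as $\|G_j\|^2\gtrsim R$.

By (7) again, $\sum_{i\notin I_j}a_i(G_j)^2\lesssim R/L$, and $|\langle G_i,G_j\rangle|\lesssim R/L$ for $i\in J_U\setminus I_j$. The constants do not depend on $L$. So (b) and (c) hold for the $G_j$ when $L$ is large.

*Step 2: removal of low frequencies.* For $|u|\le U/2$ and $x\in A_R$, we have $P:=\lambda_j-x^2-u^2\ge U^2/2$. Let $\omega$ be a window of size $R$, possibly complex. Integrating the equation $\varphi_j''+(\lambda_j-x^2)\varphi_j=0$ against $e^{iux}\omega/P$ yields
$$\int e^{iux}\varphi_j\,\omega=\int e^{iux}\varphi_j\,\mathcal L\omega,\qquad\mathcal L\omega=-2iu(\omega/P)'-(\omega/P)''.$$
The function $UR\,\mathcal L\omega$ is again a window, uniformly in $u$ and $j$. We iterate, starting from $\omega=(x/R)^l\chi_R$. It follows that, for every $A$, each derivative of $G_j^*$ is $O(U^{-A})$ on $[-U/2,U/2]$.

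Let $\Psi$ be smooth and even, equal to $1$ on $[-1/4,1/4]$ and supported in $[-1/2,1/2]$. Define $g_{R,j}^*=(1-\Psi(\cdot/U))G_j^*$. Every Schwartz seminorm of $g_{R,j}-G_j$ is $O(U^{-A})$ for every $A$. By (14), so is its norm $\|\cdot\|_{s,p}$. Thus the properties of $G_j$ pass to $g_{R,j}$, which also satisfies the first condition in (15). □

We now define two densities that will be used three times. Given a large $U$, choose $R\in(U^\rho/2,U^\rho]$ and $j\in J_U$. Let $g=g_{R,j}$ and $h=c_1/\Gamma\asymp R^{-t-1/2}$. By convexity,
$$f^\pm=\tfrac12(b_1+b_R\pm hg)\in\mathcal B.\tag{17}$$
Every $i\in I_j$ satisfies $U^2/4\le i\le4U^2$. Lemma 6.5 gives
$$\sum_{i\in I_j}h^2a_i(g)^2\gtrsim R^{-2t}\asymp U^{-2\bar s},\qquad h^2a_i(g)^2\lesssim R^{1-2t}/U.\tag{18}$$
For each $i$, one of the two numbers $|a_i(f^\pm)|$ is at least $h|a_i(g)|/2$. Therefore, whenever $\sigma^2\gtrsim R^{1-2t}/U$,
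$$\max_\pm\sum_{i\in I_j}\big(a_i(f^\pm)^2\wedge\sigma^2\big)\gtrsim U^{-2\bar s}.\tag{19}$$
Take $U\asymp\sqrt m$, large enough and with $U^2\ge4m$. Then (19) proves (ii). □

### 6.3 Proof of Theorem 3.2

*Upper bound.* As in the proof of Proposition 3.1 of Sacko (2020), split the integral defining $T\varphi_j$ at $|u|=2\sqrt m$. Bessel's inequality for the inner part and (4) for the outer part give
$$\sum_{j<m}T\varphi_j(z)^2\lesssim\int_{|u|\le2\sqrt m}\frac{du}{|f_\varepsilon^*(u)|^2}+m\Big(\int_{|u|>2\sqrt m}\frac{e^{-cu^2}}{|f_\varepsilon^*(u)|}du\Big)^2.$$
The last term is bounded under (OS), and under (SS) with $\delta<2$. In these cases, Theorem 3.1 yields
$$\sup_{f\in\mathcal B}\mathbb E\|\hat f_m-f\|^2\lesssim m^{-\bar s}+\frac1n\int_{|u|\le2\sqrt m}\frac{du}{|f_\varepsilon^*(u)|^2}.\tag{20}$$
The same bound holds for $\check f_m$, for every $\delta$. Indeed, its integrated variance is at most the last term of (20). For its bias, (3) and (4) give
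$$\|f^*\mathbf 1_{|u|>2\sqrt m}\|\lesssim\|f-f_m\|+e^{-cm}.$$
With the stated choice of $m$, the last term of (20) is $O(n^{-1/2})$.

*Lower bound.* Use (17) with $U\in[C_1(\log n)^{1/\delta},2C_1(\log n)^{1/\delta})$. The two densities of $Z_1$ differ by $G=hg*f_\varepsilon$, and $\|G\|\lesssim e^{-\mu_2(U/4)^\delta}$. Since $|hg|\lesssim R^{-1}w(\cdot/R)$, we have for every $Y\ge1$
$$\int|G|\lesssim\sqrt Y\,\|G\|+R/Y+Y^{-\alpha}.$$
For $Y=n^{2+2/\alpha}$ and $C_1$ large, this is $o(1/n)$. The total variation distance between the two laws of the sample thus tends to $0$. Le Cam's two-point bound and (18) give $\mathcal R_n\gtrsim\|hg\|^2\gtrsim U^{-2\bar s}$. □

### 6.4 Proof of Proposition 3.3

The upper bound in (i) follows from (20) with $m\asymp n^{2/(2\bar s+2\gamma+1)}$.

For the lower bounds, let $f\ge b_1/2$ be a density, and let $i$ be large. The function $g_{1,i}*f_\varepsilon$ has integral zero, so
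$$a_i(g_{1,i})=\int\big(T\varphi_i-a_i(f)\big)(g_{1,i}*f_\varepsilon).$$
By the Cauchy-Schwarz inequality, Lemma 6.5 (a) and (16),
$$n\operatorname{Var}(\hat a_i)\ge a_i(g_{1,i})^2\Big(\int\frac{(g_{1,i}*f_\varepsilon)^2}{f*f_\varepsilon}\Big)^{-1}\gtrsim\lambda_i^{\gamma-1/2}.\tag{21}$$
This applies to both densities in (17).

For (i), take $U\asymp n^{1/(2\bar s+2\gamma+1)}$, and choose the sign given by (19) with $\sigma=\infty$. If $m\le U^2/4$, the squared bias of $\hat f_m$ is $\gtrsim U^{-2\bar s}$. Otherwise, by (21), its integrated variance is $\gtrsim U^{2\gamma+1}/n\asymp U^{-2\bar s}$.

For (ii), the risk of any subset $S$ is at least $\sum_i\big(a_i(f)^2\wedge\operatorname{Var}\hat a_i\big)$. Take $U$ such that
$$n\asymp U^{2\bar s\kappa_{\rm sub}}=U^{2\gamma+\rho(2t-1)}.$$
For $i\in I_j$, (21) gives $\operatorname{Var}\hat a_i\gtrsim U^{2\gamma-1}/n\asymp R^{1-2t}/U$. The result follows from (19). □

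### 6.5 Proof of Theorem 4.1

We start with a pointwise bound on the kernels.

**Lemma 6.6.** *Under (OS), with $W_R(z)=\mathbf 1_{|z|>R/4}+R^{-t}$,*
$$K_{R,j}(z)^2\lesssim q_j(z)^{\gamma-1/2}\,W_R(z).$$
*Moreover $\mathbb E\,W_R(Z_1)\lesssim\pi_R$ uniformly over $f\in\mathcal B$.*

*Proof.* The second claim follows from (11) and the finiteness of the moments of $\varepsilon_1$. If $\varepsilon=0$, the first claim follows from (4). Assume $\gamma>0$.

Let $g=\chi_R\varphi_j$. By (4), $|g^{(l)}|\lesssim q_j^{l/2-1/4}$ for each $l$. Write $Tg=\sum_Vk_V*g$, where $k_V^*(u)=\chi_V(u)^2/f_\varepsilon^*(-u)$. Fix an integer $l>\gamma$ and a large $A$, and put $\zeta_V(x)=V(1+V|x|)^{-A}$.

By (OS), the $k$-th derivative of $1/f_\varepsilon^*$ is $O((1+|u|)^{\gamma-k})$. Integration by parts gives $|k_V|\lesssim V^\gamma\zeta_V$. For $V\ge2$, dividing $k_V^*$ by $(-iu)^l$ shows in the same way that $k_V$ is the $l$-th derivative of a function bounded by $CV^{\gamma-l}\zeta_V$. Therefore
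$$|Tg(z)|\lesssim\sum_{V^2\le q_j(z)}V^\gamma\,\zeta_V*q_j^{-1/4}(z)+\sum_{V^2>q_j(z)}V^{\gamma-l}\,\zeta_V*q_j^{l/2-1/4}(z).$$
By (26) below, the convolution in the first sum is $\lesssim q_j(z)^{-1/4}$. By (25), the convolution in the second is $\lesssim q_j(z)^{l/2-1/4}$. Both sums are then geometric, and $|Tg(z)|\lesssim q_j(z)^{\gamma/2-1/4}$.

It remains to treat $R\ge2$ and $|z|\le R/4$. Then $z$ is at distance at least $R/4$ from the support of $g$. By (9),
$$|Tg(z)|\lesssim\sum_VV^{\gamma+1}(VR)^{-A}\int|g|\lesssim R^{1-A}\lambda_j^{-1/4}\le R^{1-A}q_j(z)^{\gamma/2-1/4}.$$
This suffices when $A$ is large. □

**Step 1: an oracle inequality.** Set $\tilde\theta_{R,j}=0$ outside the index set $\Lambda_n$ of (6). Since $\sum_R\chi_R^2=1$, the Cauchy-Schwarz inequality and Parseval's identity give
$$\|\tilde f-f\|^2\le\sum_{R,j}(\tilde\theta_{R,j}-\theta_{R,j})^2.$$
Fix $(R,j)\in\Lambda_n$ and omit it from the notation. By the inequality of Section 7.2, $|\hat\theta-\theta|\le\hat\tau$ with probability at least $1-3e^{-x_n}$. On this event, $|\tilde\theta-\theta|\le|\theta|\wedge2\hat\tau$. In all cases, $(\tilde\theta-\theta)^2\le4\|K\|_\infty^2\lesssim n^{3\gamma}$.

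Let $v_{R,j}=\mathbb E\,K_{R,j}(Z_1)^2$. Since $|\Lambda_n|\lesssim n^3\log n$, Jensen's inequality gives
$$\mathbb E\|\tilde f-f\|^2\lesssim\sum_{\Lambda_n}\theta_{R,j}^2\wedge\Big(\frac{v_{R,j}}\nu+\frac{\|K_{R,j}\|_\infty^2}{\nu^2}\Big)+\sum_{\Lambda_n^c}\theta_{R,j}^2+\frac1n.\tag{22}$$

**Step 2: truncation.** Define the real number $u_n$ by $u_n^{-2\bar s}=\nu^{-1/\kappa}$. We have
$$\kappa\bar s\ge\Big(1+\frac1{2t}\Big)\frac t3>\frac13,$$
so $u_n\le\nu^{3/2}$. For large $n$, the set $\Lambda_n$ therefore contains all $(R,j)$ with $R\le8u_n$ and $j\in J_U$, $U\le u_n$.

By Lemma 6.3, the sum of $\theta_{R,j}^2$ over all other pairs is $O(u_n^{-2\bar s})$. It remains to bound the part $\Sigma$ of the first sum in (22) with $R\le8u_n$ and $U\le u_n$.

**Step 3: bounds on blocks.** For $y>0$ we have $\theta^2\wedge y\le|\theta|^py^{1-p/2}$. By (8),
$$\sum_{j:\lambda_j\ge U^2}\theta_{R,j}^2\wedge y\lesssim(U^{-2s}y^r)^{1/(1+r)}.\tag{23}$$
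Let $\beta=r(2\gamma-1)-2s=2r(\gamma-\gamma_1)$, and define three functions of $(R,U)$:
$$E_1=U^{2\gamma+1}\frac{\pi_R}\nu,\qquad E_2=\Big(U^\beta\Big(\frac{\pi_R}\nu\Big)^r\Big)^{1/(1+r)},\qquad E_3=U^{-2s-r}R^r.$$

*Case $\gamma\ge1/2$.* For $j\in J_U$, Lemma 6.6 gives $v_{R,j}\lesssim U^{2\gamma-1}\pi_R$ and $\|K_{R,j}\|_\infty^2\lesssim U^{2\gamma-1}$.

The quantity $2\bar s-t=s-r+2r^2/(2s+3r)$ increases with $s$, so it is at least $-r/3>-1/2$. For $R\le8u_n$, it follows that $\pi_R\gtrsim u_n^{-2\bar s}\ge1/\nu$. The bracket in (22) is thus $O(U^{2\gamma-1}\pi_R/\nu)$. Using $|J_U|\lesssim U^2$, then (23), then (12), we get
$$\Sigma\lesssim\sum_{U\le u_n}\sum_R\min(E_1,E_2,E_3).\tag{24}$$

*Case $\gamma<1/2$.* Lemma 6.6 gives $v_{R,j}\lesssim\sum_{V:V^2\le\lambda_j}v_{R,j,V}$, where
$$v_{R,j,V}=V^{2\gamma-1}\,\mathbb E\big[W_R(Z_1)\mathbf 1_{q_j(Z_1)<4V^2}\big].$$
For fixed $z$, only $O(V^2)$ indices satisfy $q_j(z)<4V^2$. Hence
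$$\max_jv_{R,j,V}\lesssim V^{2\gamma-1}\pi_R,\qquad\sum_jv_{R,j,V}\lesssim V^{2\gamma+1}\pi_R.$$
The map $y\mapsto\theta^2\wedge y$ is subadditive. By (23), the variance terms therefore contribute at most
$$C\sum_{R,V}\min\big(E_1(R,V),E_2(R,V)\big).$$

In this case $\|K_{R,j}\|_\infty\lesssim1$. Splitting at $\lambda_j\asymp\nu^{2/(1+t)}$ and using (23), we get for each $R$
$$\sum_j\theta_{R,j}^2\wedge\nu^{-2}\lesssim\nu^{-2t/(1+t)}.$$
There are $O(\log n)$ values of $R$, and $2t/(1+t)>1/\kappa_1$, so these terms are negligible. The case $\gamma<1/2$ thus falls under (a) below, which uses only $E_1$ and $E_2$.

**Step 4: summation.** Both $E_1$ and $E_2$ decrease geometrically in $R$.

(a) *$\gamma<\gamma_1$.* Here $\beta<0$. Let $u_0=\nu^{1/(2t+2\gamma+1)}$. Use $E_1$ for $U\le u_0$ and $E_2$ for $U>u_0$. Both sums are geometric, and
$$E_1(1,u_0)=E_2(1,u_0)=u_0^{-2t}=\nu^{-1/\kappa_1}.$$

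(b) *$\gamma=\gamma_1$.* Here $\beta=0$ and $\kappa=1+1/r$. Using $E_2$ in (24) gives $\Sigma\lesssim\nu^{-1/\kappa}\log n$.

(c) *$\gamma>\gamma_1$.* Here $\beta>0$. Let $u_0=\nu^{1/(2s+r+2\gamma)}$. The terms with $U\le u_0$ contribute at most
$$CE_2(1,u_0)=Cu_0^{-2s-r}=C\nu^{-1/\kappa_2}.$$
For $U>u_0$, the bounds $E_2$ and $E_3$ cross at $R^{t+r+1/2}=U^{2s+r+2\gamma}/\nu$. Since $E_3$ increases geometrically in $R$,
$$\sum_R\min(E_2,E_3)\lesssim\Phi(U):=U^{-2s-r}\big(U^{2s+r+2\gamma}/\nu\big)^{r/(t+r+1/2)}.$$
We have $\Phi(u_0)=\nu^{-1/\kappa_2}$, and the exponent of $U$ in $\Phi$ is $2r(\gamma-\gamma_2)/(t+r+1/2)$. Thus $\Sigma\lesssim\nu^{-1/\kappa_2}$ if $\gamma<\gamma_2$, and $\Sigma\lesssim\nu^{-1/\kappa_2}\log n$ if $\gamma=\gamma_2$.

If $\gamma>\gamma_2$, the sum over $u_0<U\le u_n$ is $O(\Phi(u_n))$. Now $\kappa=\kappa_3$, so $\nu=u_n^{2\gamma+\rho(t-1/2)}$. Since $2s+r=\rho(2t+r)$,
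$$\Phi(u_n)=u_n^{-2s-r+\rho r}=u_n^{-2\bar s}=\nu^{-1/\kappa_3}.\qquad\square$$

### 6.6 Proof of Theorem 4.2

Suppose that $g^0=0,g^1,\dots,g^N$, with $N\ge2$, satisfy the assumptions of Lemma 6.4 for common $R,U,\Gamma$. Suppose also that $\|g^i-g^j\|^2\gtrsim R$ for $i\ne j$.

Apply the inequality of Section 7.3 to the densities $b_R+hg^i$. The Kullback divergence is at most the $\chi^2$ divergence, which is bounded by (16). With $c_1$ small enough, we obtain
$$\mathcal R_n\gtrsim R\,\Gamma^{-2}\qquad\text{whenever}\qquad n\,\Gamma^{-2}R^{t+3/2}U^{-2\gamma}\lesssim\log N.$$
We apply this to three families.

*First family.* Let $\psi$ be a real Meyer wavelet in the Schwartz class. Its integer translates are orthonormal, and $\psi^*=0$ on $[-1,1]$. For $e\in\{0,1\}^U$, put
$$g^e(x)=\sum_{k=1}^Ue_k\psi(Ux-k).$$
Then $|(g^e)^{(l)}|\lesssim U^lw$ for each $l$. By (14) with $Y=U$, condition (15) holds with $R=1$ and $\Gamma=U^t$.

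The Varshamov-Gilbert lemma (Tsybakov (2009), Lemma 2.9) provides a subfamily containing $0$, with $\log N\asymp U$ and squared distances at least $1/8$. Taking $U^{2t+2\gamma+1}\asymp n$ gives $\mathcal R_n\gtrsim U^{-2t}\asymp n^{-1/\kappa_1}$.

*Second family.* Take the functions $g_{R,j}$ of Lemma 6.5, with indices in $J_U$ spaced by $\lfloor LU/R\rfloor+1$. Then $N\asymp UR$ and $\log N\asymp\log U$. For $R=1$ we have $\Gamma^2=U^{2s+r}$. Taking $U^{2s+r+2\gamma}\asymp\nu$ gives $\mathcal R_n\gtrsim U^{-2s-r}\asymp\nu^{-1/\kappa_2}$.

*Third family.* Use the same construction with $R\in(U^\rho/2,U^\rho]$, so that $\Gamma\asymp R^{t+1/2}$. The condition becomes $nR^{1/2-t}U^{-2\gamma}\lesssim\log U$. It holds when
$$U^{2\gamma+\rho(t-1/2)}=U^{2\bar s\kappa_3}\asymp\nu.$$
This gives $\mathcal R_n\gtrsim R^{-2t}\asymp U^{-2\bar s}\asymp\nu^{-1/\kappa_3}$. □

## 7 APPENDIX

### 7.1 Bounds on Hermite functions

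Let $Q(x)=\lambda_j^{1/3}+|x^2-\lambda_j|$. The estimates of Askey and Wainger (1965), in the form given by Muckenhoupt (1970), state that $|\varphi_j|\le CQ^{-1/4}$ for $x^2\le2\lambda_j$, and $|\varphi_j|\le Ce^{-\xi x^2}$ for $x^2>2\lambda_j$. The constants $C,\xi>0$ are absolute. In particular, the first bound holds on all of $\mathbb R$.

Since $Q\ge1$ and $x^2\le2Q(x)^3$,
$$|Q(y)-Q(x)|\le2\sqrt2\,Q(x)^{3/2}|x-y|+|x-y|^2.$$
A first consequence is
$$q_j(y)\lesssim q_j(x)\big(1+q_j(x)^{1/2}|x-y|\big)^2.\tag{25}$$
A second is that $Q\asymp Q(x)$ on the interval of length $\ell=Q(x)^{-1/2}/8$ that starts at $x$ and points away from the origin. Taylor's formula on this interval gives
$$|\varphi_j'(x)|\le2\ell^{-1}\sup|\varphi_j|+\ell\sup|\varphi_j''|\lesssim Q(x)^{1/2}\sup|\varphi_j|.$$
By (3), the higher derivatives satisfy
$$\varphi_j^{(k+2)}=(x^2-\lambda_j)\varphi_j^{(k)}+2kx\,\varphi_j^{(k-1)}+k(k-1)\varphi_j^{(k-2)}.$$
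As $|x|\lesssim Q^{3/2}$, each derivative costs a factor $Q^{1/2}$. This proves (4), because $q_j\asymp Q$ when $x^2\le2\lambda_j$, while otherwise $Q^{k/2}e^{-\xi x^2}\lesssim e^{-\xi x^2/2}\lesssim\lambda_j^{-1/4}$.

Finally,
$$q_j(x)^{-1/4}\asymp\lambda_j^{-1/4}+\lambda_j^{-1/8}\sum_\pm\big(\lambda_j^{-1/6}+|x\pm\sqrt{\lambda_j}|\big)^{-1/4}.$$
The average of $(a+|x|)^{-1/4}$ over any interval is at most a constant times its value at the centre, uniformly in $a>0$. Hence, for every even integrable $\zeta\ge0$ that is nonincreasing on $[0,\infty)$,
$$\zeta*q_j^{-1/4}\lesssim q_j^{-1/4}\int\zeta.\tag{26}$$

### 7.2 Empirical Bernstein inequality

Let $Y_1,\dots,Y_n$ be i.i.d. with values in an interval of length $b$. Let $\bar Y$ be their mean and $\hat v=n^{-1}\sum_k(Y_k-\bar Y)^2$. For every $x>0$, with probability at least $1-3e^{-x}$,
$$|\bar Y-\mathbb EY_1|\le\sqrt{2\hat vx/n}+3bx/n.$$
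This is Theorem 1 of Audibert *et al.* (2009). We use it with $\hat v\le n^{-1}\sum_kY_k^2$.

### 7.3 Lower bound with many hypotheses

Let $f^0,\dots,f^N\in\mathcal B$, $N\ge2$, be at mutual $\mathbb L^2$ distances at least $d$. Let $P_0,\dots,P_N$ be the corresponding laws of the sample. If $\mathrm{KL}(P_i,P_0)\le(\log N)/16$ for all $i$, then $\mathcal R_n\ge cd^2$ for an absolute constant $c>0$. This follows from Theorem 2.5 of Tsybakov (2009).
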